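# Worst-Case Tie Breaking for Zero-Initialized Q-Learning: A Tight Bound for Every Undirected Domain

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Exploration, Real-Time Search, Lower Bounds

## Abstract

This report studies how many steps Q-learning can need to reach a goal state in a *given* deterministic domain. The algorithm is greedy and zero-initialized, has learning rate one, and is penalized for every action. The worst case is taken over all ways of breaking ties. Koenig and Simmons bounded the number of steps by a sum of goal distances and showed that the bound has the right order for certain families of domains. We determine the worst case of *every* undirected domain, up to three times the number of actions. It is the Koenig–Simmons sum, restricted to an explicit connected set of states. In particular, the worst case is $4n^{3/2}\pm O(n)$ between opposite corners of the empty square gridworld with $n$ states. In no undirected domain is it below a quarter of the expected run-time of a random walk. For Eulerian domains with several goal states and at most five actions per state, in contrast, it is NP-hard to distinguish a linear worst case from a quadratic one.

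## 1 Introduction

Suppose that an agent has to find a goal state in a deterministic state space that it does not know. Koenig and Simmons [6] showed that Q-learning solves this task in polynomial time if every action is penalized. They proved their bound tight by designing hard domains, and suggested that the properties of a particular domain might lead to better bounds. For the square gridworld, for example, they obtained an upper bound of $O(n^{3/2})$ but no matching lower bound. We ask how much can be gained by analyzing each domain separately.

The lower bounds for Q-learning in [6, 7, 8] concern specific families of domains. Sturtevant and Bulitko [10] give more general lower bounds for the related LRTA* algorithm, under conditions on the state space, the heuristic, and the tie breaking. The closest result that we know concerns the rotor-router, which executes the actions of each state in cyclic order. Its exploration time is at most of order (number of edges) × (diameter) [11], and Bampas et al. [1] showed that an adversary can force this order on every undirected graph. Related lower bounds hold for agents that never read the memory of a successor state [9].

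These arguments do not carry over to Q-learning, which propagates values between states. On a path, for instance, always trying to turn back first makes the rotor-router quadratic but leaves Q-learning linear. Our construction shares the use of repeated Euler tours with the rotor-router literature, and it borrows the splicing of closed walks from Hierholzer [5].

We use the following notation. A **domain** consists of a finite, strongly connected state space, a start state $s$, and a non-empty set $G$ of goal states. There are $n$ states and $e$ actions. Throughout, there are no identity actions and no duplicate actions, so an action is a pair $(u,v)$ of distinct states. We write $\deg(v)$ for the number of actions in $v$, $gd(v)$ for the distance from $v$ to $G$, and $d$ for the largest distance between two states.

A state space is **Eulerian** if each state $v$ is entered by exactly $\deg(v)$ actions. It is **undirected** ("1-step invertible" in [6]) if $(v,u)$ is an action whenever $(u,v)$ is. The two actions then form the **edge** $uv$.

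Our main result determines the worst case of every undirected domain to within $3e$ steps (Theorem 1). Three consequences follow: a lower bound of $ed/2-5e$ in every undirected state space for a suitable start and goal, exact leading constants for the square gridworld and for the hardest undirected domains, and a comparison with random walks. Theorem 2 shows that no efficiently computable formula of this kind exists for Eulerian domains unless P = NP. The proofs are in the appendix.

## 2 Q-Learning

We study undiscounted, zero-initialized Q-learning with the action-penalty representation. To avoid negative numbers, we write $q(u,v)$ for the negated Q-value of action $(u,v)$, and put $V(u):=\min_v q(u,v)$. Initially all $q$-values are zero.

1. Let $u$ be the current state. If $u\in G$, stop.
2. Choose an action $(u,v)$ with $q(u,v)=V(u)$ and execute it.
3. Set $q(u,v):=1+V(v)$ and go to 1.

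**Definition 1** A **run** is an execution of this algorithm with arbitrary choices in line 2. The **worst-case complexity** $W$ of a domain is the largest number of steps of a run.

Thus ties may be broken differently at different times. The discounted version of the algorithm and the one-initialized version with goal rewards have the same runs [6, Sections 4.2.4 and 4.3], so our results apply to them too.

We use the following facts from [6, Theorems 2, 16, 22, and 26]. Every run terminates, the $q$-values never decrease, and $V(v)\le gd(v)$ at all times. At the end of a run,

$$\text{number of steps}=\sum_{(u,v)}q(u,v).\tag{1}$$

Hence $W\le\sum_{(u,v)}(1+gd(v))$. We call this the Koenig–Simmons sum.

## 3 Reaching a Goal State in Undirected State Spaces

### 3.1 Complexity Analysis

We call $V(u)$ the **level** of the agent while it is in $u$. A state is **raised** in a run if the agent is in it at a positive level at some time. The first lemma shows that only raised states can contribute much to (1).

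**Lemma 1** *In an Eulerian domain, no raised state is a goal state or has an action that leads to one. Every raised state can be reached from $s$ along a path of raised states. A run has at most $e+\sum_{v\text{ raised}}\deg(v)\,gd(v)$ steps.*

**Definition 2** The **core** $C$ of an undirected domain is the connected component of $s$ among the states with $gd\ge2$. It is empty if $gd(s)\le1$. We put

$$\Phi:=\sum_{v\in C}\deg(v)\,gd(v).$$

If the core contains all states with $gd\ge2$, then $\Phi$ differs from the Koenig–Simmons sum by at most $2e$. Up to $O(e)$ steps, restricting the sum to the core is the only improvement possible.

**Theorem 1** *In every undirected domain,*

$$\Phi-3e\;\le\;W\;\le\;\Phi+e.$$

*Moreover, some run ends with $V(v)\ge gd(v)-3$ for all $v\in C$.*

So the agent can be made to learn every goal distance in the core, up to an error of three, before it has seen a goal state.

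The basic mechanism is simple. If all actions of a connected subgraph have value $h$, the agent can follow an Euler tour that raises them to $h+1$. It can then repeat this on a smaller subgraph farther from the goal. On the path $1,\dots,5$ with goal state 5, one such run is the following, written as pairs of state and level:

$$\begin{gathered}(1,0)\,(2,0)\,(3,0)\,(4,0)\,(3,0)\,(2,0)\,(1,1)\,(2,1)\\(3,1)\,(2,2)\,(1,2)\,(2,2)\,(3,1)\,(4,0)\,(5,0).\end{gathered}$$

The difficulty is that the states far from the goal can form many components. A finished tour leaves the agent in one of them, and the actions into the others may be too expensive ever to be chosen again. We therefore leave an edge in each further component one level behind. The agent later descends to this edge, builds up the component, and returns to the state and level from which it came.

### 3.2 Gridworlds and Other Undirected Domains

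**Corollary 1**

1. *Every undirected state space has a start state and a goal state for which $W\ge ed/2-5e$.*
2. *In the square gridworld with $n$ states, no obstacles, and start and goal in opposite corners, $W=4n^{3/2}\pm O(n)$.*
3. *The maximum of $W$ over all undirected domains with $n$ states is $\frac4{27}n^3\pm O(n^2)$.*

By the first part, no family of undirected state spaces with growing $d$ admits a bound of $o(ed)$ that holds for all start and goal states. The second part shows that the gridworld bound of [6] is tight. The third part replaces the constant $1/16$ of the undirected example in [6] by the optimal one. The same constant and the same extremal graph occur for hitting times of random walks [2].

### 3.3 Comparison of Q-Learning to Random Walks

Let $H$ be the expected number of steps that a uniform random walk needs to get from $s$ to $G$. According to [6], the maxima of $H$ and $W$ over all undirected domains have the same order. We can now compare the two in each domain.

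**Corollary 2** *In every undirected domain, $W\ge H-3e$ and $W\ge H/4$.*

There is thus no undirected domain in which Q-learning guarantees more than a constant-factor gain over the average of a random walk. It can lose a polynomial factor: in the square gridworld, $H=O(n\log n)$ [3], whereas $W=\Theta(n^{3/2})$.

## 4 Reaching a Goal State in Eulerian State Spaces

The bounds of [6] are the same for Eulerian and for undirected state spaces. For individual domains the two classes behave differently. A directed cycle is Eulerian and has a quadratic Koenig–Simmons sum, yet every run has fewer than $n$ steps. One might hope for a corrected formula, but the next theorem rules out any that can be evaluated efficiently, unless P = NP.

**Theorem 2** *Consider Eulerian domains with at most five actions per state and any number of goal states. It is NP-hard to distinguish those with $W\le15n$ from those with $W\ge(n/2-1)^2$.*

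Unless P = NP, every polynomial-time computable upper bound on $W$ is therefore too large by a factor of $\Omega(n)$ on infinitely many of these domains.

The proof uses both halves of Section 3.1. By Lemma 1, a long dead end is expensive only if a path of raised states leads to it. One-way actions let us make the existence of such a path depend on a Boolean formula. If the formula is satisfiable, Theorem 1 supplies the long run.

## 5 Further Problems

- Our runs break ties using knowledge of the domain. We have not determined the complexity of a given domain under random tie breaking, or under a fixed order of the actions.
- Theorem 1 fails for value-iteration, which crosses a path in $n-1$ steps. Its worst case in a given undirected domain remains to be characterized.
- We do not know whether $W$ can be computed exactly in polynomial time for undirected domains.

## 6 Conclusion

Under worst-case tie breaking, the analysis of Koenig and Simmons is accurate to $O(e)$ steps in every undirected domain, once its sum is restricted to the core. In Eulerian domains it can be far from accurate, but it is NP-hard to tell when. The table summarizes the results for zero-initialized Q-learning with action penalties.

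| Domain | From [6] | This report |
|---|---|---|
| any undirected domain | $O(ed)$ | between $\Phi-3e$ and $\Phi+e$ |
| square gridworld, opposite corners | $O(n^{3/2})$ | $4n^{3/2}\pm O(n)$ |
| hardest undirected domain | $\Theta(n^3)$, example with constant $\frac1{16}$ | $\frac4{27}n^3\pm O(n^2)$ |
| Eulerian, bounded degree, several goals | $O(n^2)$ | NP-hard to tell $O(n)$ from $\Omega(n^2)$ |

# Appendix

## A Upper Bounds

**Proof of Lemma 1.** Actions in goal states are never executed, and an action into a goal state has value zero until the last step. This gives the first claim.

Let $v\ne s$ be raised, and consider the first time at which the agent is in $v$ at a positive level. All $\deg(v)$ actions of $v$ have been executed, so the agent has entered $v$ at least $\deg(v)+1$ times. Since the state space is Eulerian, some action $(u,v)$ has been executed twice. At its second execution, $V(u)=q(u,v)\ge1$, so $u$ was raised earlier than $v$. The second claim follows by induction on time.

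The final value of an executed action $(u,v)$ is one plus the level at which it last brought the agent to $v$. This is 1 if $v$ is not raised, and at most $1+gd(v)$ otherwise. Summing over the actions and using (1) gives the third claim. ∎

In an undirected domain all raised states therefore lie in $C$, and $W\le\Phi+e$.

## B Lower Bounds

In this appendix the state space is undirected. An edge **meets** a set of states if at least one of its ends is in the set. The **neighbors** of a set are the states outside it that are adjacent to it.

### B.1 Schedules

A **schedule** is a finite sequence of **visits** $(v_t,h_t)$. Each $v_t$ is a non-goal state and each level $h_t$ is a non-negative integer. Consecutive states are adjacent, and consecutive levels differ by at most one.

A step from $(u,i)$ to $(v,j)$ **covers** the action $(u,v)$ at every level $\ell$ with $i\le\ell\le j$. A rising step thus covers two levels, a horizontal step one, and a falling step none. An edge is **swept** at level $\ell$ if both of its actions are covered at that level. It is **untouched** at level $\ell$ if neither is.

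**Definition 3** A schedule is **proper** if

- (M) the levels of the visits to any one state never decrease, and
- (O) every action is covered at most once at each level.

It is **complete from level $k$** if, for every visit $(u,j)$, every action of $u$ is covered somewhere in the schedule at each level $\ell$ with $k\le\ell<j$.

**Lemma 2** *If a proper schedule starts with $(s,0)$ and is complete from level 0, then its states form the beginning of a run, and $V(v_t)\ge h_t$ at time $t$.*

**Proof.** Fix an action $(u,v)$, and let its $k$-th use lead from level $i_k$ to level $j_k$. Put $c_1:=0$ and $c_{k+1}:=j_k+1$. We show by induction that $i_k=c_k$. By the induction hypothesis, the first $k-1$ uses cover exactly the levels below $c_k$.

- Suppose $i_k>c_k$. By completeness, the $k$-th or a later use covers level $c_k$. That use leaves $u$ below level $i_k$, which contradicts (M).
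- Suppose $i_k<c_k$. Then $k>1$, and $j_k\ge j_{k-1}=c_k-1$ by (M). Level $c_k-1$ is covered twice, which contradicts (O).

Now let the agent follow the schedule, and assume that its level was $h_\tau$ at all times $\tau<t$. Then an action of $v_t$ that has been used $k-1$ times has value $c_k$. If it is used again, this value equals $i_k$, which is at least $h_t$ by (M). Otherwise it is the lowest level at which the action is never covered, which is at least $h_t$ by completeness.

Hence $V(v_t)\ge h_t$. Unless the schedule ends here, its next action has value exactly $h_t$. The level is therefore $h_t$, and line 2 of the algorithm may choose that action. ∎

### B.2 Two Ways to Extend a Schedule

Both operations insert, after some visit, a walk that ends with a copy of that visit. All existing steps are preserved.

Let $f$ be one of the functions $gd-1$ and $gd-2$. Its values at adjacent states differ by at most one, it is negative on $G$, and every non-goal state is adjacent to a state with a smaller value.

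**Definition 4** Let $h\ge2$, let $K$ be a set of states, and let $x\in K$. An **$h$-ascent of $K$ from $x$** is a proper schedule from $(x,h-2)$ to $(x,h)$ with the following properties.

- (A1) Every step uses an edge that meets $K$. States of $K$ are visited only at levels $\ge h-2$, and other states only at level $h-1$.
- (A2) Every edge that meets $K$ is swept at level $h-1$. Every edge is swept or untouched at level $h-2$.
- (A3) The schedule is complete from level $h-1$.
- (A4) Every $v\in K$ is visited at some level $\ge f(v)-1$.

By (A1) and (A2), an ascent visits every neighbor of $K$. Also, only edges with both ends in $K$ are touched at level $h-2$.

**Lemma 3 (Spreading at level $h$)** *Let $h\ge1$, and let $L$ be a connected subgraph of non-goal states. Suppose that its states are partitioned into a **floor** and some **hills**, that no edge joins two different hills, and that $L$ contains every edge that meets a hill. Let $P$ be a proper schedule with the following properties.*

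- *(a) $P$ visits the floor at level $h$ and never above. All its floor visits below $h$ precede all its floor visits at $h$.*
- *(b) If $P$ visits a hill, then it visits all neighbors of that hill at level $h$. Every other hill has an $(h+1)$-ascent from each of its states that is adjacent to the floor.*
- *(c) If $P$ touches an edge of $L$ between two floor states at level $h$, then it visits both ends at level $h$.*

*Then $P$ can be extended to a proper schedule that visits every floor state at level $h$ and contains an $(h+1)$-ascent of every previously unvisited hill. Apart from these ascents, only floor visits at level $h$ are inserted. All new steps use edges of $L$.*

**Proof.** As long as possible, take a floor visit $(v,h)$ and an edge $vw$ of $L$ to which one of the following rules applies.

- If $w$ is a floor state not yet visited at level $h$, insert $(w,h),(v,h)$.
- If $w$ lies in an unvisited hill, insert an $(h+1)$-ascent of that hill from $w$, followed by $(v,h)$.

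In the second rule the ascent leads from $(w,h-1)$ to $(w,h+1)$. The two connecting steps are falling and cover nothing.

All new floor visits are at level $h$, so (M) holds on the floor by (a). It holds on the hill because the hill was unvisited. Property (O) holds by (c) for the first rule. It holds for the second rule because no edge that meets the hill had been used. Conditions (a)–(c) are preserved.

When neither rule applies, the floor states visited at level $h$, together with the visited hills, form a non-empty set that is closed under adjacency in $L$. This set is all of $L$. ∎

**Lemma 4 (Filling level $\ell$ around $K$)** *Let $P$ be a proper schedule, let $\ell\ge0$, and let $K$ be a set of states with $gd\ge2$. Call an edge **open** if it meets $K$ and is untouched at level $\ell$. Call a state open if it is an end of an open edge. Suppose that the following hold.*

- *(a) $P$ starts at a level $\le\ell$, visits every state of $K$ at some level $\ge\ell$, and visits no other state above $\ell$.*
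- *(b) Every edge that meets $K$ is swept or untouched at level $\ell$.*
- *(c) All visits to open states below $\ell$ precede all visits of $P$ at level $\ell$.*
- *(d) If a step leaves an open state $u$ and rises from $\ell-1$ to $\ell$, then $u$ is also visited at level $\ell$.*

*Then $P$ can be extended to a proper schedule that sweeps, at level $\ell$, every edge that meets $K$. Only visits at level $\ell$ are inserted, and all new steps use edges that meet $K$.*

**Proof.** Suppose that there is an open edge. Let $(u,j)$ be the earliest visit to an open state at a level $j\ge\ell$. It exists by (a).

We claim that $j=\ell$. Otherwise $u\in K$, and the visit has a predecessor $(w,i)$ with $i\ge\ell$. By minimality $w$ is not open, so the edge $uw$ is swept at level $\ell$. The step that covers $(u,w)$ at this level either leaves $u$ at level $\ell$ or rises from $\ell-1$ to $\ell$. By (d), $u$ is visited at level $\ell$ in both cases. By (M), that visit precedes $(u,j)$, a contradiction.

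Choose an open edge $uv$ and insert $(v,\ell),(u,\ell)$ after $(u,\ell)$. Earlier visits to $v$ are below $\ell$ by minimality, and later ones are not below $\ell$ by (c). Hence (M) holds. Property (O) holds because $uv$ was open. Conditions (a)–(d) are preserved and there is one open edge fewer, so we can repeat the argument. ∎

### B.3 Existence of Ascents

An **$h$-region** is a connected set $K$ such that $f\ge h$ on $K$, and every state of $K$ with $f>h$ is adjacent only to states of $K$. Its hills are the components of $\{v\in K:f(v)>h\}$ that have at least two states. Its floor consists of the remaining states.

Every hill is an $(h+1)$-region. Its neighbors are floor states with $f=h$, and its states adjacent to them have $f=h+1$. A floor state either has $f=h$, or has $f=h+1$ and is adjacent only to floor states with $f=h$.

**Lemma 5** *Let $h\ge2$, let $K$ be an $h$-region with at least two states, and let $x\in K$ have $f(x)=h$. Then $K$ has an $h$-ascent from $x$.*

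**Proof** by induction on $|K|$, for all $h$ simultaneously. The hills of $K$ do not contain $x$, so the induction hypothesis applies to them.

*Step 1: a schedule $P$ from $(x,h-2)$ to $(x,h)$.* Choose a state $y\in K$ adjacent to $x$. The schedule begins with the **opening**

$$(x,h-2),\ (y,h-2),\ (x,h-1)$$

and then moves to $y$. These three steps sweep $xy$ at levels $h-2$ and $h-1$. There are four cases.

**Case 1:** $y$ lies in a hill $B$. The opening is followed by an $(h+1)$-ascent of $B$ from $y$, and then by $(x,h)$. The ascent visits $x$ only at level $h$ and does not touch $xy$ below level $h$. The last step is falling. Hence $P$ is proper.

**Case 2:** $y$ is a floor state adjacent only to $x$. The opening is followed by $(y,h),(x,h)$. This schedule is proper.

Put $A:=\emptyset$ in these two cases. Otherwise $y$ is a floor state of degree at least two, and we choose a state $z\ne x$ adjacent to $y$:

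- If $f(y)=h$, take $z$ with $f(z)=h-1$. Then $z\notin K$.
- If $f(y)=h+1$, take any such $z$. It is a floor state with $f(z)=h$.

Let $A$ be the set of states of $K$ that cannot be reached from $x$ within $K$ without using the edge $yz$. If $A\neq\emptyset$, then $A$ is connected, contains $z$, and is joined to $K\setminus A$ only by $yz$. Since $f(z)=h$, it is an $h$-region.

**Case 3:** $|A|\le1$. The opening is followed by

$$(y,h-1),\ (z,h-1),\ (y,h),\ (x,h).$$

This schedule is proper and sweeps $yz$ at level $h-1$.

**Case 4:** $|A|\ge2$. By induction, $A$ has an $h$-ascent from $z$. The opening is followed by

$$(y,h-1),\ \text{this ascent},\ (y,h),\ (x,h).$$

The step into the ascent is falling. The only state of $K\setminus A$ that the ascent visits is $y$, and it does so only at level $h-1$. In particular, it does not cover $(z,y)$ at level $h$. Hence $P$ is proper.

*Step 2: spreading at level $h$.* Let $L$ be the subgraph induced by $K\setminus A$, with the edge $yz$ removed if it is present. It is connected. Since $yz$ meets no hill, each hill of $K$ lies either in $A$ or in $L$, and in the latter case $L$ contains all edges that meet it. We check the conditions of Lemma 3.

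- (a) In Case 1 the floor visits below $h$ all lie in the opening, and the others are at level $h$. In Cases 2–4 the last two visits are at level $h$, and all other visits to $L$ are below $h$.
- (b) The only hill of $L$ that is visited is $B$ in Case 1. Its ascent visits all its neighbors at level $h$.
- (c) The only floor edge of $L$ touched at level $h$ is $xy$ in Cases 2–4. Both its ends are visited at that level.

After spreading, (A4) holds. The floor of $L$ is visited at level $h$, and every hill of $L$ has its ascent. The set $A$ is empty, or has its ascent, or consists of $z$, which is visited at level $h-1=f(z)-1$.

*Step 3: filling level $h-1$ around $K$.* We check the conditions of Lemma 4.

- (a) This follows from (A4) and the fact that states outside $K$ are visited only at level $h-1$.
- (b) Level $h-1$ is touched only on $xy$, on $yz$ in Case 3, and by the ascents of the hills and of $A$. In each case the edge is swept.
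- (c) Visits at level $h-2$ occur only as the first two visits and within $A$. No state of $A$ is open in Case 4, by (A2) for its ascent.
- (d) Outside the ascent of $A$, the only step that rises from $h-2$ leaves $y$. The state $y$ is visited at level $h-1$ except in Case 2, where it is not open.

The resulting schedule satisfies (A1), (A2), and (A4) by construction. For (A3), level $h-1$ is covered by (A2). A state is visited above level $h$ only within the ascent of its hill or of $A$, and that ascent covers its actions at the required levels $\ge h$. ∎

### B.4 Proof of Theorem 1

The upper bound was shown in Appendix A, and the rest is trivial if $C=\emptyset$. So assume $C\neq\emptyset$. Put $g:=gd-1$ and $m:=\lceil g(s)/2\rceil\ge1$.

Let $x_0=s,x_1,\dots,x_m$ be the beginning of a shortest path to $G$. There is a $\delta\in\{0,1\}$ with

$$g(x_{m-1})=m+\delta,\qquad g(x_m)=m-1+\delta.$$

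For $1\le h\le m$, let $K_h$ be the component of $s$ among the states with $g\ge h$. Then $K_1=C$. The set $K_m$ contains $x_0,\dots,x_{m-1}$, and it contains $x_m$ exactly if $\delta=1$. We build the schedule from the top level downwards.

*The top level.* Start with

$$(x_{m-1},m-1),\ (x_m,m-1),\ (x_{m-1},m),$$

followed by $(x_m,m)$ if $\delta=1$. Use $f:=g-\delta$, and let $L$ be the subgraph induced by $K_m$. Take as hills the components of $\{v\in K_m:f(v)>m\}$ with at least two states. They are unvisited $(m+1)$-regions, so Lemma 5 provides their ascents, and Lemma 3 applies at level $m$. Floor states have $f\le m+1$. After spreading, every $v\in K_m$ is therefore visited at some level $\ge\max(m,g(v)-2)$.

*The staircase.* In front of this schedule put the visits

$$(x_j,j),\ (x_{j+1},j),\ (x_j,j+1)\qquad\text{for }j=0,\dots,m-2.$$

Together with the connecting steps, they sweep each edge $x_jx_{j+1}$ at levels $j$ and $j+1$. Their levels are non-decreasing and at most $m-1$, while all later levels are at least $m-1$. Hence (M) holds.

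Property (O) could fail only on $x_{m-2}x_{m-1}$ at level $m-1$. But the later part touches that level only on $x_{m-1}x_m$ and on edges inside hills, and $x_{m-1}$ is a floor state. The schedule is thus proper, and it starts with $(s,0)$.

*The lower levels.* Fill level $m-1$ around $K_m$. Then, for $h=m-1,\dots,1$, spread at level $h$ in the $h$-region $K_h$, now with $f:=g$, and fill level $h-1$ around $K_h$. We show that these operations apply, and that the following statement holds after level $h-1$ has been filled.

> $I(h)$: The schedule is proper and complete from level $h-1$. Every step uses an edge that meets $K_h$. All neighbors of $K_h$ are visited, and only at level $h-1$. Every $v\in K_h$ is visited at some level $\ge\max(h,g(v)-2)$.

Consider spreading at a level $h<m$, and assume $I(h+1)$. The set $K_{h+1}$ contains $x_0$ and $x_1$, so it is a hill of $K_h$. It is the only visited hill. The visited floor states are exactly its neighbors, all at level $h$, and no floor edge has been used. Lemma 3 therefore applies. Afterwards the last sentence of $I(h)$ holds, and no state outside $K_h$ has been visited.

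Now consider filling level $\ell=h-1$, for any $h\le m$. We check the conditions of Lemma 4.

- (a) The schedule starts at level 0, and all states of $K_h$ are visited at levels $\ge h$. The only possible visit outside $K_h$ is $(x_m,m-1)$, when $h=m$.
- (b) Level $\ell$ is touched only on $x_\ell x_{\ell+1}$, on $x_{\ell-1}x_\ell$ if $\ell\ge1$, and by the ascents just inserted. In each case the edge is swept.
- (c) The visits below $\ell$ belong to the staircase and precede all other visits.
- (d) If $\ell\geq1$, the only step that rises from $\ell-1$ leaves $x_\ell$, which is visited at level $\ell$.

After filling, all actions of states in $K_h$ are covered at level $h-1$. A state visited above level $h$ lies in $K_{h+1}$ (if $h<m$) or in a hill whose ascent was just inserted. Its actions are covered at the higher levels by $I(h+1)$ or by (A3). This proves $I(h)$.

By $I(1)$ and Lemma 2, the schedule is the beginning of a run in which every $v\in C$ attains $V(v)\ge g(v)-2=gd(v)-3$. Continue the run arbitrarily. Values never decrease, so (1) gives

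$$W\ \ge\ \sum_{v\in C}\deg(v)\max(0,\,gd(v)-3)\ \ge\ \Phi-3e.\tag{2}$$

This completes the proof. ∎

## C Gridworlds and Random Walks

**Proof of Corollary 1.**

1. Let $a$ and $b$ have distance $d$. Take $a$ as the goal and $b$ as the start. If $v\notin C$, a shortest path from $v$ to $b$ contains a state $w$ with $gd(w)\le1$. The distance from $w$ to $b$ is at least $d-1$, so $v$ is within one step of $w$, and $gd(v)\le2$. Hence $\Phi\ge\sum_v\deg(v)\operatorname{dist}(v,a)-2e$. The same holds with $a$ and $b$ exchanged. Since $\operatorname{dist}(v,a)+\operatorname{dist}(v,b)\ge d$, one of the two choices has $\Phi\ge ed/2-2e$.

2. Let the side length be $k\ge3$, so that $e=4k(k-1)$. Rotating the grid by 180 degrees shows that $\sum_v\deg(v)\,gd(v)=e(k-1)$. The core omits only the goal and the two states of degree three next to it. Thus $\Phi=4k(k-1)^2-6$.

3. Take a shortest path of length $d$. It has no chords, and every other state is adjacent to at most three of its states. Hence $e\le(n-d)^2+O(n)$, and
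$$\Phi\le ed\le d(n-d)^2+O(n^2)\le\tfrac4{27}n^3+O(n^2).$$
Conversely, take a clique of $\lceil2n/3\rceil$ states that contains $s$, and attach a path of the remaining states that ends in the goal. Then $\Phi\ge\frac4{27}n^3-O(n^2)$.

In each case Theorem 1 gives the claim. ∎

**Proof of Corollary 2.** Assume $s\notin G$. Let $R$ be the set of states that can be reached from $s$ without entering $G$, and let $e_R$ be the number of actions between states of $R$. An Euler tour of these actions uses only actions of value zero, so it is the beginning of a run. Hence $W\ge e_R+1$.

Let $\varphi(v)$ be the expected number of times that the random walk executes any one given action of $v$. Then $\varphi$ is the voltage that arises when a unit current flows from $s$ to the grounded set $G$ through unit resistors [4]. It vanishes on $G$, is harmonic outside $G\cup\{s\}$, and changes by at most one along an edge. Therefore $\varphi\le gd$.

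A component of $\{v:gd(v)\ge2\}$ other than $C$ does not contain $s$, and its neighbors have $\varphi\le1$. By the maximum principle, $\varphi\le1$ everywhere outside $C$.

Put $D:=\sum_{v\in C}\deg(v)\le e_R$. Exactly one action into $G$ is executed, and $\Phi\le W+3D$ by (2). Thus

$$H\le\Phi+(e_R-D)+1\le W+3e_R+1.$$

Both claims follow, since $e_R+1\le e$ and $e_R+1\le W$. ∎

## D Eulerian State Spaces

**Proof of Theorem 2.** We reduce from 3-SAT with exactly three literals per clause. Let the formula have $r$ variables. We may assume that it is large enough for $(n/2-1)^2>15n$ to hold below.

*The domain.* A **guard** of a state $w$ is a new state that is joined by edges to $w$ and to a new goal state of its own.

- There are **junctions** $j_0=s,j_1,\dots,j_r$.
- For each variable $i$ and each truth value, an undirected path, called a **branch**, joins $j_{i-1}$ to $j_i$. Its inner states are one dummy state and one **occurrence state** for each literal occurrence that this truth value makes false.
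- Every junction and every inner state of a branch has a guard. These states thus have goal distance two.
- Each clause $c$ has states $a_c,p_c,b_c$ and a goal state $t_c$. They are connected by the three one-way routes
$$a_c\to b_c,\qquad a_c\to p_c\to b_c,\qquad a_c\to t_c\to b_c.$$
For each of the three occurrence states $w$ of $c$, there are one-way actions $w\to a_c$ and $b_c\to w$.
- Let $N$ be the number of states so far. An undirected path of $N$ new states, the **tail**, is attached to $j_r$.

The domain has $n=2N$ states and at most five actions per state. It is Eulerian and strongly connected, and it has no identity or duplicate actions.

*If the formula is unsatisfiable, then $W\le15n$.* Fix a run. The state $a_c$ has $V(a_c)=0$ until the last step, so each of its actions is executed at most once. The agent can therefore leave $a_c$ at most twice without ending the run. An occurrence state of $c$ is raised only if the agent has moved from it to $a_c$ and has later returned. Hence at most two occurrence states of each clause are raised.

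By Lemma 1, no guard, no goal state, and no state $a_c$ is raised. A path of raised states from $s$ therefore stays within the branches and the tail. If it reached the tail, it would contain a whole branch of every variable. The corresponding assignment falsifies some clause, and all three occurrence states of that clause would be raised. This is impossible.

Thus all raised states have goal distance two, and Lemma 1 gives $W\le3e\le15n$.

*If the formula is satisfiable, then $W\ge(N-1)^2$.* Let $\Pi$ be the path formed by the branches of a satisfying assignment and the tail. Call an action a **side action** if it leads from a state $w$ of $\Pi$ out of $\Pi$. Each side action begins a **detour** back to $w$:

- A side action to a guard or into an unchosen branch is followed by its inverse.
- A side action to $a_c$ is followed by one of the two goal-free routes to $b_c$, and then by $b_c\to w$.

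Each clause has at most two occurrence states on $\Pi$, so we can choose the detours to have no action in common.

Now form an auxiliary undirected domain. It consists of $\Pi$ and one guard of $w$ for each side action of each state $w$. Its core is $\Pi$, and the tail states have goal distances $3,\dots,N+2$. By (2), it has a run with at least

$$2\bigl(0+1+\dots+(N-2)\bigr)+(N-1)=(N-1)^2$$

steps. A guard has $V=0$ until the last step, so the agent returns from it at most once. Apart from its last two steps, the run therefore consists of moves along $\Pi$ and at most one round trip to each guard.

Replace each round trip by the corresponding detour in the Eulerian domain. Every action of the detour still has value zero when it is chosen, so the choice is allowed. The side action receives the value 1, as it does in the auxiliary domain. By induction on time, the actions of the states of $\Pi$ have the same values in both domains.

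We obtain the beginning of a run with at least $(N-1)^2-2$ steps. It ends at goal distance two, so at least two more steps follow. Hence $W\ge(N-1)^2=(n/2-1)^2$. ∎
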